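# Efficiency of Random Reshuffling for Ergodic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that read one of $n$ inputs per step and report a time average of their state. Examples include stochastic gradient Langevin dynamics, Markov chain Monte Carlo (MCMC) driven by a stratified point set, and constant step size SGD. We ask whether reshuffling the inputs in every epoch is more accurate than drawing them independently, with no assumption of convexity, smoothness or small steps. We assume only that the with-replacement chain has mixing time $\tau$. For every bounded observable and any number of epochs, we determine the root mean square error under reshuffling up to $O(\tau^2\log^4 n/n)$. Its variance term is the with-replacement variance minus the variance of the influence function of the inputs, so the two covariance matrices are Loewner ordered. The remainder is optimal up to the logarithm. For a fixed number of epochs, the ordering of errors therefore holds until $\tau$ reaches about $n^{1/3}$, and it can fail beyond that point. The main step is to show that mixing limits the information that the state can hold about the unread inputs.

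## 1 Introduction

Many sampling and learning algorithms have the form

$$X_t\sim Q_{I_t}(X_{t-1},\cdot),\qquad \hat\mu=\frac1T\sum_{t=1}^T f(X_t).\tag{1}$$

Here $I_t\in\{1,\dots,n\}$ is the input read at time $t$, $Q_i$ is the possibly randomized update made on input $i$, and $f$ is an observable. An input may be a data point, a fixed mini-batch, or a stratum of the random numbers used by a sampler. Under sampling *with replacement* (WR), the indices are independent and uniform, and $\{X_t\}$ is a Markov chain. Under *random reshuffling* (RR), each epoch of $n$ steps follows a new uniformly random permutation.

**Reshuffling in MCMC:** Stochastic gradient Langevin dynamics (SGLD) [27] is usually analyzed under WR and often run under RR. Shaw and Whalley [23] show that RR reduces its bias for strongly log-concave targets. Much earlier, Liao [14] drove a Gibbs sampler with a shuffled, evenly spread point set and reported efficiency gains by factors of 4 to 25. His method was later proved consistent [25] (see also [2, Section 1.1]). To our knowledge, the underlying question has remained open: *does reshuffling lower the Monte Carlo error of a general ergodic algorithm, and by how much?*

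**Existing approach – convexity and small steps:** In optimization, the advantage of RR was observed by Bottou [1]. Recht and Ré [20] proposed a matrix inequality to explain it, but that inequality is false [3, 13]. Positive results compare convergence guarantees over classes of smooth objectives [6, 15, 17, 18], or compare expected matrix products at small step sizes [28].

Hu, Doshi and Eun [12] compare input sequences through the Loewner order of their limiting covariances. They note that a centered function of the index sums to zero over an epoch, and deduce that RR has zero limiting covariance for SGD with vanishing steps. Emmanouilidis et al. [5] prove a central limit theorem (CLT) for the epoch iterates of a perturbed constant-step method, under quasi-strong monotonicity and a step size restriction.

These arguments do not cover a general chain that explores its stationary law many times within an epoch. Such a chain meets each input in a different state, so the effects of the inputs do not cancel.

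**Our approach – influence functions and information:** We split the effect of an input into its average over the stationary law and a state-dependent residual. The average cancels over an epoch, as in [12]. We show that the residual behaves as if the inputs were independent. The removal of such main effects is classical for Latin hypercube sampling [24] and for permutation statistics of a fixed number of consecutive entries [9, 26].

The difficulty here is that $X_t$ depends on all earlier inputs, and hence on the set of unread ones. Earlier analyses of RR control this dependence through Rademacher complexity [22] or the stability of convex updates [18]. We control it through mixing alone, by bounding the approximate max-information of Dwork et al. [4].

**Contributions:** We give the error of (1) under RR for arbitrary kernels whose average mixes, with an exact leading term and a dimension-free remainder (Theorem 3.2). This yields a CLT and a comparison with WR for each individual algorithm and observable. We show that the remainder is optimal up to logarithms, and that the comparison fails if one permutation is reused (Proposition 3.6). We apply the result to non-convex SGLD, to constant step size SGD, and to the stratified form of Liao's method.

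## 2 Modeling Setup

**Basic notations:** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The total variation distance is $\|\nu-\nu'\|_{TV}=\sup_A|\nu(A)-\nu'(A)|$, and $\le_L$ is the Loewner order. Kernels act on measures as $\nu Q$ and on functions as $Qf$. For $\mathbf i=(i_1,\dots,i_s)$ we put $Q_{\mathbf i}=Q_{i_1}\cdots Q_{i_s}$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

**The two input sequences:** Let $n\ge2$, and let $Q_1,\dots,Q_n$ be Markov kernels on a standard Borel space. We run (1) from an arbitrary point $x_0$ for $K$ epochs, so that $T=Kn$. Under WR the transition kernel is $P=\frac1n\sum_iQ_i$. We denote its invariant law by $\pi$, and expectation for the stationary WR chain by $\mathbb E_\pi$.

The quantity to be estimated may differ from $\pi f$; in SGLD it is a posterior mean. We therefore allow any target $c\in\mathbb R$, and write $e_{\rm WR}(c)$ and $e_{\rm RR}(c)$ for $\|\hat\mu-c\|_2$ under the two schemes.

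**Asymptotic variance and influence:** The asymptotic variance of the WR chain is

$$\sigma^2=\mathrm{Var}_\pi(f)+2\sum_{t\ge1}\mathrm{Cov}_\pi\big(f(X_0),f(X_t)\big).\tag{2}$$

We define the *influence* of input $i$, and its variance, by

$$g(i)=\sum_{t\ge1}\Big(\mathbb E_\pi[f(X_t)\mid I_1=i]-\pi f\Big),\qquad \Gamma=\frac1n\sum_{i=1}^n g(i)^2.\tag{3}$$

Let $h=\sum_{t\ge0}(P^tf-\pi f)$, which solves the Poisson equation $h-Ph=f-\pi f$. Then $g(i)=\pi Q_ih$ and $\sum_ig(i)=0$.

## 3 Efficiency of Reshuffling

In this section we state the main result and then show its limits. We make two assumptions.

- **(A1)** $P$ has an invariant law $\pi$, and $\sup_x\|P^\tau(x,\cdot)-\pi\|_{TV}\le1/4$ for an integer $\tau\ge1$.
- **(A2)** $f$ is measurable and $|f|\le1$.

Nothing is assumed about the individual kernels $Q_i$. The following standard estimate is our benchmark.

**Lemma 3.1.** *Under (A1)–(A2), we have $0\le\Gamma\le\sigma^2\le16\tau$, and for all $c$,*

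$$\left|e_{\rm WR}(c)-\sqrt{(\pi f-c)^2+\frac{\sigma^2}{T}}\right|\le\frac{17\tau}{T}.\tag{4}$$

Our main result is its counterpart for reshuffling.

**Theorem 3.2.** *Assume (A1)–(A2), and let $v=\sigma^2-\Gamma$.*

*(i) For all $n$, $K$, $x_0$ and $c$,*

$$\left|e_{\rm RR}(c)-\sqrt{(\pi f-c)^2+\frac{\sigma^2-\Gamma}{T}}\right|\le C\,\frac{\tau^2\log^4n}{n}.\tag{5}$$

*(ii) Let $n\to\infty$, with the state space, the kernels, $f$, $x_0$ and $K$ all allowed to depend on $n$. If $v$ is bounded away from zero and $K\tau^4\log^8n=o(nv)$, then under RR,*

$$\sqrt{T/v}\,(\hat\mu-\pi f)\xrightarrow{\ dist\ }\mathcal N(0,1).$$

For a vector-valued observable $\mathbf f$ of fixed dimension with $|\mathbf f|\le1$, let $\boldsymbol\Sigma$ be the asymptotic covariance matrix under WR. Let $\boldsymbol\Gamma=\frac1n\sum_i\mathbf g(i)\mathbf g(i)^\top$. Applying (4) and (5) to linear functions of $\mathbf f$ gives the following ordering.

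**Corollary 3.3.** *Under (A1)–(A2), $e_{\rm RR}(c)\le e_{\rm WR}(c)+C\tau^2\log^4n/n$ for every $c$. If $\tau$ and $K$ stay bounded as $n\to\infty$, then $T\,\mathbb E[(\hat\mu-\pi\mathbf f)(\hat\mu-\pi\mathbf f)^\top]$ equals $\boldsymbol\Sigma+o(1)$ under WR and $\boldsymbol\Sigma-\boldsymbol\Gamma+o(1)$ under RR, where*

$$\mathbf 0\le_L\boldsymbol\Sigma-\boldsymbol\Gamma\le_L\boldsymbol\Sigma .$$

**Remark 3.4.** Let $\pi_\epsilon$ be invariant for $(1-\epsilon)P+\epsilon Q_i$. Then $\pi_\epsilon f-\pi f=\epsilon\,\pi_\epsilon(Q_i-P)h$, so $g(i)$ is the derivative of the stationary mean with respect to the weight of input $i$. Thus $\Gamma/T$ is the variance that WR incurs by weighting the inputs unevenly. Every bounded function is, up to scale and an additive constant, the function $h$ of some observable. Hence $\Gamma>0$ for some $f$ unless $\pi Q_i=\pi$ for every $i$.

**Remark 3.5.** Assumption (A1) does not make the reshuffled process ergodic from epoch to epoch. On $\mathbb Z/n\mathbb Z$, let $Q_i$ add $i$. Then $\tau=1$, but under RR the state at the end of every epoch is deterministic. Theorem 3.2 covers this example.

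The next result shows that neither the remainder in (5) nor the use of fresh permutations can be dispensed with.

**Proposition 3.6.**

*(i) For all integers $32\le\tau\le\sqrt n$, there are kernels and an observable satisfying (A1)–(A2), with $\sigma^2\ge\tau/4$, such that for every $K$,*

$$e_{\rm RR}(\pi f)\ge\frac{\tau^2}{32n},\qquad e_{\rm WR}(\pi f)\le21\sqrt{\frac{\tau}{Kn}}.$$

*(ii) There is an example with $\tau=2$ in which, for fixed $K$ and even $n\to\infty$, reusing one random permutation in all epochs gives mean square error $K+o(1)$ times that of WR.*

Together these results locate a threshold. Consider observables with $\sigma^2$ of order $\tau$, and take $c=\pi f$. If $K\tau^3\log^8n=o(n)$, then $\limsup e_{\rm RR}/e_{\rm WR}\le1$ for every algorithm. If $K\tau^3/n\to\infty$ with $32\le\tau\le\sqrt n$, the ratio can diverge. A comparison in that range needs more structure than mixing.

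## 4 Applications: Sampling and Optimization with Reshuffled Inputs

We give three applications. In the first two, (A1) need not hold, and we apply Theorem 3.2 to a nearby chain. The quantities $\sigma^2$ and $\Gamma$ are still given by (2) and (3).

**Non-convex SGLD:** On an unbounded space, a drift condition can replace (A1).

**Proposition 4.1.** *Let $|f|\le1$. Suppose there are a function $V\ge1$ and constants $\lambda,\rho\in(0,1)$ and $B<\infty$ such that, for all $i$, $x$ and $t$,*

$$Q_iV\le\lambda V+B,\qquad \|P^t(x,\cdot)-\pi\|_{TV}\le B\rho^tV(x).$$

*Then (4) and (5) hold with right-hand sides $C'\log^6T/n$, where $C'$ depends only on $\lambda,\rho,B$ and $V(x_0)$.*

Consider SGLD with standard Gaussian noise $Z_t$,

$$X_t=X_{t-1}-\eta\nabla F_{I_t}(X_{t-1})+\sqrt{2\eta/\beta}\,Z_t.$$

Let each $F_i$ be a loss with uniformly bounded gradient plus the penalty $\frac\mu2|x|^2$. For every $\eta\in(0,2/\mu)$, the drift condition holds with $V(x)=1+|x|$. The Gaussian noise gives a minorization on balls, so Harris' theorem [7] gives the second condition, with constants independent of $n$. Hence, for fixed $\eta$, $\beta$ and $K$, reshuffling lowers the variance from $\sigma^2/T$ to $(\sigma^2-\Gamma)/T$, up to $o(1/T)$. The losses may have any number of modes.

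**Constant step size SGD:** Injected noise is not needed when the updates are non-expansive.

**Proposition 4.2.** *Let $F_1,\dots,F_n$ be convex and $L$-smooth on $\mathbb R^d$, with a $\mu$-strongly convex average. Let $\Theta$ be compact and convex, let $0<\eta\le1/L$, and let*

$$X_t=\mathrm{Proj}_\Theta\big(X_{t-1}-\eta\nabla F_{I_t}(X_{t-1})\big),\qquad x_0\in\Theta.$$

*If $f$ is $1$-Lipschitz and $|f|\le1$, then (4) and (5) hold with right-hand sides $C'\log^6T/n$, where $C'$ depends only on $\eta\mu$, $d$ and the diameter of $\Theta$.*

The gain is explicit for $F_i(x)=\frac12x^\top A_ix-b_i^\top x$ with $\mu I\le_LA_i\le_LLI$. Take for $\Theta$ the centered ball of radius $\max_i|b_i|/\mu$, on which the projection is never active. Let $A$ be the mean of the $A_i$, let $x^*$ be the minimizer, and let $S=\frac1n\sum_i\nabla F_i(x^*)\nabla F_i(x^*)^\top$.

For the observable $\mathbf f(x)=x$ we have $\mathbf h(x)=(\eta A)^{-1}(x-x^*)$ and $\mathbf g(i)=-A^{-1}\nabla F_i(x^*)$. Therefore

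$$\boldsymbol\Gamma=A^{-1}SA^{-1},\qquad \boldsymbol\Sigma-\boldsymbol\Gamma=\frac1n\sum_iA^{-1}(A_i-A)\,\mathrm{Cov}_\pi(X)\,(A_i-A)A^{-1}.$$

Reshuffling removes exactly the Polyak–Juditsky covariance [19]. What remains is $O(\eta)$, since $\mathrm{tr}\,\mathrm{Cov}_\pi(X)\le\eta\,\mathrm{tr}(S)/\mu$. As $\eta\to0$, this agrees with the zero covariance found in [12] for vanishing steps.

**Shuffled driving points for MCMC:** Let a sampler be implemented as $X_t=\Phi(X_{t-1},U_t)$, with $U_t$ uniform on $[0,1]^s$ and $\Phi$ measurable. The stratified form of Liao's method splits the cube into $n$ cells of equal volume, draws one uniform point from each, and uses the points in random order.

**Proposition 4.3.** *Suppose that the original sampler satisfies (A1)–(A2), and that the largest cell diameter tends to zero. Let $G(u)=\int h(\Phi(x,u))\,\pi(dx)$. Then the shuffled sampler satisfies*

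$$n\,\mathbb E(\hat\mu-\pi f)^2\longrightarrow\sigma^2-\int G(u)^2\,du .$$

The method thus never increases the asymptotic variance. This includes discontinuous updates such as Metropolis–Hastings.

## 5 Conclusion

We have determined the effect of reshuffling on the time averages of any algorithm that mixes well within an epoch: it subtracts the covariance of the influence function. The remainder is of order $\tau^2/n$ up to logarithms, and this order is attained. Our lower bound comes from a bias. It remains open whether the formula for the variance alone persists for $\tau$ between $n^{1/3}$ and $n^{1/2}$.

## Appendix A. Proof of Lemma 3.1

By (A1) and submultiplicativity,

$$\sup_x\|P^t(x,\cdot)-\pi\|_{TV}\le2^{-\lfloor t/\tau\rfloor}.\tag{6}$$

Hence $|h|\le4\tau$ and $|g|\le4\tau$. Put $D_t=h(X_t)-Ph(X_{t-1})$. For any index sequence, the Poisson equation gives

$$\sum_{u=s+1}^t\big(f(X_u)-\pi f\big)=\sum_{u=s+1}^tD_u+Ph(X_s)-Ph(X_t).\tag{7}$$

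The function $w=h^2-(Ph)^2=(f-\pi f)(h+Ph)$ satisfies $|w|\le16\tau$ and $\pi w=\mathbb E_\pi D_1^2=\sigma^2$. Since $g(i)=\mathbb E_\pi[D_1\mid I_1=i]$, we have

$$v=\sigma^2-\Gamma=\mathbb E_\pi\big(D_1-g(I_1)\big)^2\ge0.\tag{8}$$

Under WR the $D_t$ are martingale differences, so

$$\mathbb E\Big(\sum_{t\le T}D_t\Big)^2=\sum_{t\le T}\mathbb E\,w(X_t)+\mathbb E\,(Ph)^2(X_T)-(Ph)^2(x_0).$$

By (6), this is within $64\tau^2+16\tau^2$ of $T\sigma^2$. The boundary terms in (7) total at most $8\tau$. Now (4) follows from $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ and $8+\sqrt{80}<17$. ∎

## Appendix B. Averages over a Random Subset

For $R\subseteq[n]$ and $\varphi:[n]^s\to\mathbb R$ with $s\le|R|$, let $U_R\varphi$ be the average of $\varphi$ over all $s$-tuples of distinct elements of $R$. The *mean* of $\varphi$ always refers to independent uniform arguments in $[n]$.

**Lemma B.1.** *Let $R$ be a uniformly random subset of $[n]$ of size $m$.*

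*(a) If $\varphi:[n]^s\to[0,1]$ has mean at least $3/4$, $s\le m$ and $s^2\le n/8$, then*

$$\mathbb P(U_R\varphi<1/2)\le\exp(-\lfloor m/s\rfloor/32).$$

*(b) Let $\varphi$ be a function of $j\in\{1,2,3\}$ tuples of length $\ell\le m/3$. Suppose it has mean zero in each tuple when the others are fixed. Then for $q\ge2$,*

$$\|U_R\varphi\|_q\le\|\varphi\|_\infty\big[(6q\ell/m)^{j/2}+9\ell^2/n\big].$$

*(c) Let $\varphi:[n]^s\to\mathbb R$ have mean $\varphi_0$, with $s\le m$. Put $a(i)=\sum_{p=1}^s(\mathbb E[\varphi\mid i_p=i]-\varphi_0)$. Then*

$$\|U_R\varphi-\varphi_0-U_Ra\|_2\le\|\varphi\|_\infty\Big(\frac sm+\frac{s^2}n\Big),\qquad\|U_Ra\|_2\le\|\varphi\|_\infty\sqrt{\frac sm}.$$

*Proof.* We use a coupling of the kind found in [11, 16]. Draw $J_1,\dots,J_m$ independently and uniformly from $[n]$. Let $R$ be a uniformly random $m$-set containing all of them.

The joint law is invariant under relabeling of $[n]$. Hence $R$ is uniform and is independent of the pattern of ties among the $J_p$. Given $R$ and this pattern, the distinct values form a uniform tuple of distinct elements of $R$.

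Any $s$ distinct positions contain a tie with probability at most $s^2/(2n)$. So if $\hat U$ is any fixed average of terms $\varphi(J_{p_1},\dots,J_{p_s})$, each with distinct positions, then

$$\big|\mathbb E[\hat U\mid R]-U_R\varphi\big|\le\|\varphi\|_\infty s^2/n .\tag{9}$$

For $s=1$ the left side is zero.

(a) Let $\hat U$ average over $M=\lfloor m/s\rfloor$ disjoint groups of positions. By (9), $U_R\varphi<1/2$ implies $\mathbb E[\hat U\mid R]<\mathbb E\hat U-1/8$. Conditioning does not increase exponential moments, so Hoeffding's bound $e^{-2M/64}$ applies.

(b) Form $j$ families of $M=\lfloor m/(3\ell)\rfloor\ge m/(6\ell)$ tuples, all on disjoint positions. Let $\hat U$ average $\varphi$ over the $M^j$ ways to choose one tuple from each family.

Martingale differences satisfy $\|\sum\xi_a\|_q^2\le(q-1)\sum\|\xi_a\|_q^2$ for $q\ge2$ [21, Theorem 2.1]. With the other families fixed, the sum over one family has independent centered terms. Applying the inequality to each family in turn gives $\|\hat U\|_q\le(q/M)^{j/2}\|\varphi\|_\infty$. Conclude by (9) and Jensen's inequality.

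(c) Let $\hat U$ be the complete U-statistic of $J_1,\dots,J_m$. In its Hoeffding decomposition [10], the term of order $j$ has variance $w_j\binom sj/\binom mj\le w_j(s/m)^j$. Here $w_j\ge0$, and $\sum_{j\ge1}w_j\le\|\varphi\|_\infty^2$ is the variance of the symmetrized kernel. The terms are orthogonal. The first-order term is $\frac1m\sum_pa(J_p)$, whose conditional mean given $R$ is $U_Ra$. Conclude by (9) and Jensen's inequality. ∎

## Appendix C. Dependence between the State and the Unread Inputs

Throughout Appendices C and D we set

$$r=\lceil10\log_2n\rceil,\qquad\ell=r\tau,\qquad k=\lceil\log(2n^{\ell+10})\rceil,\qquad N=\lfloor n/\ell\rfloor .$$

We may assume that $\tau^2\log^4n\le c_0n$ for a small absolute constant $c_0$. Otherwise (5) is immediate, because its left side is at most $2+4\sqrt{\tau/n}$. In particular $n$ is large, and

$$r\ge32,\qquad \ell\le k\le C\ell\log n,\qquad 12\tau\ell\le n,\qquad N\ge3.$$

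By (6), $P^\ell(x,\cdot)$ is within $n^{-10}$ of $\pi$ in total variation.

Consider one epoch of RR, started at an arbitrary point $x_0$. Let $R_t=[n]\setminus\{I_1,\dots,I_t\}$ be the set of unread inputs. The first lemma transfers a moment bound that holds at each fixed state to the actual state.

**Lemma C.1.** *Let $t$ be a multiple of $\tau$ with $n-t\ge k\ell$. For every bounded measurable function $Z(x,R)$,*

$$\|Z(X_t,R_t)\|_2\le e\,\sup_x\|Z(x,R_t)\|_k+n^{-4}\|Z\|_\infty .$$

*Proof.* **Marking.** Let $\alpha(x,y)\in[0,1]$ be a jointly measurable density of the minimum $P^\tau(x,\cdot)\wedge\pi$ with respect to $P^\tau(x,\cdot)$. By (A1),

$$\alpha(x,y)P^\tau(x,dy)\le\pi(dy),\qquad\int\alpha(x,y)P^\tau(x,dy)\ge3/4.\tag{10}$$

Segment $j\ge1$ runs from time $(j-1)\tau$ to time $j\tau$. Using independent auxiliary randomness, mark it with probability $\alpha(X_{(j-1)\tau},X_{j\tau})$. For $j\ge r$, let $E_j$ be the event that at least one of the segments $j-r+1,\dots,j$ is marked. For $0\le j<r$, let $E_j$ be the sure event.

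**A recent mark limits the dependence.** Condition on the whole permutation, and note that $Q_i\le nP$ for every $i$.

If $j<r$, the conditional law of $X_{j\tau}$ is at most $n^\ell P^{j\tau}(x_0,\cdot)$. If $j\ge r$ and $0\le a<r$, then (10) and $\pi P=\pi$ give

$$\mathbb P\big(\text{segment }j-a\text{ is marked},\ X_{j\tau}\in\cdot\ \big|\ I_1,\dots,I_n\big)\le n^{(a+1)\tau}\pi(\cdot).$$

The sum of these bounds over $a$ is at most $2n^\ell\pi$.

The set $R_{j\tau}$ is a function of the permutation. So in both cases there is a probability measure $\nu_j$ such that

$$\mathbb P\big(E_j,\ (X_{j\tau},R_{j\tau})\in\cdot\big)\le2n^\ell\,\big(\nu_j\otimes\mathrm{Law}(R_{j\tau})\big)(\cdot).\tag{11}$$

**Marks keep occurring.** Given the past, including the earlier marks, segment $j+1$ is marked with probability $p(X_{j\tau},R_{j\tau})$. Here

$$p(x,R)=U_R\varphi_x,\qquad \varphi_x(\mathbf i)=\int Q_{\mathbf i}(x,dy)\,\alpha(x,y),\quad \mathbf i\in[n]^\tau .$$

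By (10), $\varphi_x$ has mean at least $3/4$. Call $j$ *bad* if $p(X_{j\tau},R_{j\tau})<1/2$. For $j\tau\le t$, Lemma B.1(a) and (11) give

$$\mathbb P(E_j,\ j\text{ is bad})\le2n^\ell e^{-kr/32}\le2n^\ell e^{-k}\le n^{-10}.$$

Suppose that $E_{t/\tau}$ fails, and let $j$ be the first index at which $E_j$ fails. Then $E_{j-r},\dots,E_{j-1}$ hold, and the segments $j-r+1,\dots,j$ are unmarked. So either some index $j'$ is bad while $E_{j'}$ holds, or $r$ consecutive segments all start at indices that are not bad and all remain unmarked.

For a given position, the second event has probability at most $2^{-r}\le n^{-10}$. A union bound gives $\mathbb P(E_{t/\tau}^c)\le2n^{-9}\le n^{-8}$.

**Conclusion.** By (11), the $L^k$ norm of $Z(X_t,R_t)\mathbf 1_{E_{t/\tau}}$ is at most $(2n^\ell)^{1/k}\sup_x\|Z(x,R_t)\|_k$, and $(2n^\ell)^{1/k}\le e$. The complement of $E_{t/\tau}$ contributes at most $n^{-4}\|Z\|_\infty$ in $L^2$. ∎

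We now divide the epoch into blocks of length $\ell$. For $1\le b\le N$, let $\omega_b$ consist of the state $X_{(b-1)\ell}$ and the pairs $(I_t,X_t)$ for $(b-1)\ell<t\le b\ell$. Let $\mathbb E_b$ denote conditional expectation given the indices and states up to time $b\ell$, and put $m_b=n-b\ell$. For a bounded function $F$ of a block, write $\mathbb E_\pi F=\mathbb E_\pi F(\omega_1)$ and define

$$a_F(i)=\sum_{t=1}^{2\ell}\Big(\mathbb E_\pi[F(\omega_2)\mid I_t=i]-\mathbb E_\pi F\Big).$$

The next lemma says that a prediction three blocks ahead is, up to a second-order error, a linear statistic of the unread inputs.

**Lemma C.2.** *For $0\le b\le N-3$,*

$$\big\|\mathbb E_bF(\omega_{b+3})-\mathbb E_\pi F-U_{R_{b\ell}}a_F\big\|_2\le C\|F\|_\infty\frac{k\ell}{m_b}.$$

*Moreover, $U_{R_{b\ell}}a_F$ has mean zero and $L^2$ norm at most $\|F\|_\infty\sqrt{2\ell/m_b}$.*

*Proof.* Take $\|F\|_\infty=1$, and write $R=R_{b\ell}$ and $m=m_b$. Let $\varphi_{\mathbf j}(y)$ be the expectation of $F$ for a block that starts at $y$ and reads the indices $\mathbf j$. For $\mathbf u,\mathbf i,\mathbf j\in[n]^\ell$, define

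$$\psi_x(\mathbf u,\mathbf i,\mathbf j)=\delta_xQ_{\mathbf u}Q_{\mathbf i}\varphi_{\mathbf j},\qquad\bar\psi(\mathbf i,\mathbf j)=\pi Q_{\mathbf i}\varphi_{\mathbf j},\qquad\chi_x=\psi_x-\bar\psi .$$

Given the past, the next $3\ell$ indices are a uniform tuple of distinct elements of $R$. Thus

$$\mathbb E_bF(\omega_{b+3})=U_R\bar\psi+U_R\chi_{X_{b\ell}}.$$

The function $\bar\psi$ equals $\mathbb E_\pi[F(\omega_2)\mid I_1,\dots,I_{2\ell}]$. Lemma B.1(c) therefore gives the stated norm bound on $U_Ra_F$, and

$$\|U_R\bar\psi-\mathbb E_\pi F-U_Ra_F\|_2\le2\ell/m+4\ell^2/n\le Ck\ell/m .$$

The mean of $U_Ra_F$ is zero because $\sum_ia_F(i)=0$.

It remains to bound $U_R\chi_{X_{b\ell}}$. Since $|\chi_x|\le2$, we may assume $m\ge6k\ell$. Let $\bar\varphi$ be the mean of $\varphi_{\mathbf j}$ over $\mathbf j$. For independent uniform tuples,

$$\mathbb E[\chi_x\mid\mathbf i,\mathbf j]=(\delta_xP^\ell-\pi)Q_{\mathbf i}\varphi_{\mathbf j},\qquad\mathbb E[\chi_x\mid\mathbf u]=(\delta_xQ_{\mathbf u}P^\ell-\pi)\bar\varphi .$$

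Both are at most $2n^{-10}$ in absolute value.

Expand $\chi_x$ in its Hoeffding decomposition with respect to the three tuples. The constant term and the three first-order terms are uniformly $O(n^{-10})$. Each of the four other terms is bounded by $16$, involves two or three tuples, and has mean zero in each of them. Lemma B.1(b) with $q=k$ gives

$$\sup_x\|U_R\chi_x\|_k\le C\big(k\ell/m+\ell^2/n+n^{-10}\big)\le Ck\ell/m .$$

Lemma C.1, applied to $Z(x,R)=U_R\chi_x$, completes the proof. ∎

## Appendix D. Proof of Theorem 3.2

### D.1 A martingale approximation for one epoch

Define the block function

$$W^0(\omega_b)=\sum_{t=(b-1)\ell+1}^{b\ell}\big(D_t-g(I_t)\big).$$

Under $\mathbb E_\pi$ the summands are martingale differences, with variance $v$ by (8). Each has conditional mean zero given any single index $I_s$. For $s<t$ this is the martingale property, for $s=t$ it is the identity $g(i)=\mathbb E_\pi[D_t\mid I_t=i]$, and for $s>t$ it follows from independence. Therefore

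$$\mathbb E_\pi W^0=0,\qquad a_{W^0}=0,\qquad\mathbb E_\pi(W^0)^2=\ell v.\tag{12}$$

Under WR, $W^0$ also has mean zero from every starting state.

**Truncation.** By (7), the sum of the $D_t$ over a block is at most $2\ell+8\tau\le10\ell$ in absolute value. Bernstein's inequality holds with or without replacement [11, Theorem 4]. Since $|g|\le4\tau$ and $\Gamma\le16\tau$, it gives

$$\mathbb P\Big(\Big|\sum_{t\in\text{block}}g(I_t)\Big|>20\ell\Big)\le2e^{-4r}\le n^{-20}.$$

Let $W$ be $W^0$ clipped to $[-30\ell,30\ell]$, and let $W_b=W(\omega_b)$. Then $W=W^0$ outside the event above, which depends only on the indices. Also $|W^0|\le12\tau\ell\le n$.

Hence $\|W-W^0\|_2\le n^{-9}$ under RR, and under WR from any starting state. It follows that the identities (12) hold for $W$ up to errors $n^{-8}$, where the error in $a_W$ is measured in $L^2$ of the uniform law on $[n]$.

**Conditional moments.** Put $\delta_b=k/(N-b+1)$. Then $k\ell/m_{b-1}\le\delta_b$ and $\sum_b\delta_b\le2k\log n$. Lemma C.2, applied to $W$ and to $W^2$, gives for $3\le b\le N$:

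$$\|\mathbb E_{b-3}W_b\|_2\le C\ell\delta_b,\qquad|\mathbb EW_b^2-\ell v|\le C\ell^2\delta_b,\tag{13}$$

$$\|\mathbb E_{b-3}W_b^2-\ell v\|_2\le C\ell^2\big(\delta_b+(N-b+1)^{-1/2}\big).\tag{14}$$

We also have, for $1\le b\le N$,

$$\|\mathbb E_{b-1}W_b\|_2^2\le C\ell^2\delta_b.\tag{15}$$

This is trivial if $m_{b-1}<6k\ell$. Otherwise, let $\zeta_x(\mathbf i)$ be the expectation of $W$ from state $x$ with indices $\mathbf i$. Then $\mathbb E_{b-1}W_b$ is $U_R\zeta_x$, evaluated at the state and unread set at time $(b-1)\ell$. The function $\zeta_x$ is bounded by $30\ell$, and its mean is at most $n^{-9}$ in absolute value. After subtracting that mean, Lemma B.1(b) with $j=1$ and $q=k$, followed by Lemma C.1, gives (15).

**The martingale.** Let $M=\sum_{b=1}^N(W_b-\mathbb E_{b-1}W_b)$. For $b\ge3$, write

$$\mathbb E_{b-1}W_b=(\mathbb E_{b-1}-\mathbb E_{b-2})W_b+(\mathbb E_{b-2}-\mathbb E_{b-3})W_b+\mathbb E_{b-3}W_b.\tag{16}$$

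As $b$ varies, each of the first two terms forms an orthogonal sequence, with norms at most $\|\mathbb E_{b-1}W_b\|_2$. By (13) and (15),

$$\Big\|\sum_b\mathbb E_{b-1}W_b\Big\|_2\le C\ell\Big(1+\sqrt{\textstyle\sum_b\delta_b}+\sum_b\delta_b\Big)\le C\ell k\log n .$$

Over a full epoch, $\sum_{t\le n}g(I_t)=0$. So by (7),

$$\sum_{t\le n}\big(f(X_t)-\pi f\big)=\sum_{t\le n}\big(D_t-g(I_t)\big)+O(\tau).$$

The last $n-N\ell<\ell$ terms on the right contribute $O(\ell)$ in $L^2$. For the $D_t$ this follows from (7), and the sum of the $g(I_t)$ has variance at most $\ell\Gamma$. Consequently,

$$\Big\|\sum_{t\le n}\big(f(X_t)-\pi f\big)-M\Big\|_2\le C\ell k\log n.\tag{17}$$

Finally, $\mathbb EM^2=\sum_b\big(\mathbb EW_b^2-\|\mathbb E_{b-1}W_b\|_2^2\big)$. By (13), (15) and $\ell v\le16\ell^2$,

$$|\mathbb EM^2-nv|\le C\ell^2k\log n.\tag{18}$$

### D.2 Proof of Theorem 3.2 (i)

Bounds (17) and (18) are uniform in the starting state. Each epoch uses an independent permutation, so they hold for every epoch conditionally on the earlier ones.

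Let $\mathcal M$ be the sum of the $K$ epoch martingales. It has mean zero, and

$$\|T(\hat\mu-\pi f)-\mathcal M\|_2\le CK\ell k\log n,\qquad|\mathbb E\mathcal M^2-Tv|\le CK\ell^2k\log n.\tag{19}$$

Since $\|\pi f-c+\mathcal M/T\|_2^2=(\pi f-c)^2+\mathbb E\mathcal M^2/T^2$, the left side of (5) is at most

$$\frac CT\Big(K\ell k\log n+\ell\sqrt{Kk\log n}\Big)\le\frac{C\ell k\log n}{n}\le\frac{C\tau^2\log^4n}{n}.$$

This proves (i). ∎

### D.3 Proof of Theorem 3.2 (ii)

Since $v\le16\tau$, the hypothesis implies the standing assumption of Appendix C for large $n$. It also makes the first bound in (19) equal to $o(\sqrt{Tv})$. The increments of $\mathcal M$ are bounded by $60\ell=o(\sqrt{Tv})$.

The predictable quadratic variation of one epoch is

$$\langle M\rangle=\sum_b\big(\mathbb E_{b-1}W_b^2-(\mathbb E_{b-1}W_b)^2\big).$$

Apply the decomposition (16) to $W_b^2$. The two orthogonal sums have norm $O(\ell^2\sqrt N)$. Together with (14) and (15), this gives

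$$\frac{\|\langle M\rangle-nv\|_1}{nv}\le\frac{C\ell^2(k\log n+\sqrt N)}{nv}\le\frac{C\tau^3\log^5n}{nv}+C\sqrt{\frac{\tau^3\log^3n}{nv^2}}\longrightarrow0 .$$

Summing over epochs shows that $\langle\mathcal M\rangle/(Tv)\to1$ in $L^1$. The martingale CLT [8, Corollary 3.1] gives the claim. ∎

## Appendix E. Proof of Proposition 3.6

(i) Let the state consist of the last $\tau$ indices and a sign $Y\in\{\pm1\}$. At each step, independently of the index, $Y$ is redrawn uniformly with probability $1/\tau$. After $\tau$ steps of WR, the distance to stationarity is $\frac12(1-1/\tau)^\tau<1/4$, so (A1) holds.

Let $H$ be the indicator that two of the stored indices coincide, and take $f=(H+Y)/2$. The two components are independent, and $Y$ has asymptotic variance $2\tau-1$. Hence $\sigma^2\ge\tau/4$. Lemma 3.1 gives

$$e_{\rm WR}(\pi f)\le4\sqrt{\tau/T}+17\tau/T\le21\sqrt{\tau/T}.$$

In stationarity, $\pi H\ge1-e^{-\tau(\tau-1)/(2n)}\ge\tau^2/(8n)$. Under RR, $H$ vanishes except during the first $\tau-1$ steps of each epoch. Also $\sum_{t\ge1}|\mathbb EY_t|\le\tau$. Thus $\mathbb E\hat\mu\le\tau/n$, and for $\tau\ge32$,

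$$e_{\rm RR}(\pi f)\ge\frac{\tau^2}{16n}-\frac\tau n\ge\frac{\tau^2}{32n}.$$

(ii) Choose signs $s_1,\dots,s_n$ that sum to zero. Let the state be the last two indices, and let $f(i,j)=s_is_j$. Then $Pf=0$, $\sigma^2=1$ and $g=0$.

If one permutation is reused, the average over $K$ epochs is within $2/n$ of the average over the first epoch. By Theorem 3.2 with $K=1$, its mean square error is $(1+o(1))/n$. By Lemma 3.1, that of WR is $(1+o(1))/(Kn)$. ∎

## Appendix F. Proofs for Section 4

### F.1 Proof of Propositions 4.1 and 4.2

In this subsection, constants may depend on the parameters listed in the two propositions. We may assume that $T$ is large, by increasing $C'$.

Let $t_0=\lceil C_1\log^2T\rceil$, with $C_1$ a large constant. In each case we construct kernels $Q_i'$ whose average $P'$ satisfies (A1) with $\tau'=O(\log T)$. Their chain $X'$ will have two properties.

1. From $x_0$, for any common index sequence, $X$ and $X'$ can be coupled so that $\|f(X_t)-f(X_t')\|_2\le C/T$ for $t\le T$.
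2. From $\pi$ and $\pi'$ respectively, for any common index sequence, they can be coupled so that $\mathbb E|f(X_t)-f(X_t')|\le CT^{-3}$ for $0\le t\le t_0$.

We first show that these properties suffice. The terms of (2) and (3) decay geometrically for the original chain, and like $2^{-t/\tau'}$ for the new one. So the tails beyond $t_0$ are $O(T^{-3})$.

By property 2, the two chains then have values of $\pi f$, $\sigma^2$ and $\Gamma$ that differ by $O(T^{-2})$. Letting $K\to\infty$ shows in particular that $\Gamma\le\sigma^2$ for the original chain. By property 1, the errors of the two chains differ by $O(1/T)$ under either scheme. Lemma 3.1 and Theorem 3.2 for the new chain now give both propositions.

**Construction for Proposition 4.1.** Put $\Lambda=V(x_0)T^4$. On $\{V\le\Lambda\}$, let $Q_i'$ follow $Q_i$, except that a move leaving this set is redirected to $x_0$. Then $Q_i'V\le Q_iV$. By the drift condition and Markov's inequality, for any index sequence,

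$$\mathbb P(\text{step }t\text{ is redirected})\le\frac{\lambda^t\,\mathbb EV(X_0')+B/(1-\lambda)}{\Lambda}.\tag{20}$$

The analogous bound holds for $\mathbb P(V(X_t)>\Lambda)$ in the original chain. From $x_0$, the chains agree up to time $T$ with probability $1-O(T^{-3})$. This gives property 1.

Choose $s=O(\log T)$ with $\lambda^s\le T^{-4}$ and $\rho^s\Lambda\le T^{-4}$. From any starting point $x$, (20) shows that a redirection occurs in steps $s+1,\dots,2s$ with probability $O(sT^{-4})$. So $\delta_x(P')^{2s}$ is within $O(sT^{-4})$ of $\delta_x(P')^sP^s$, which is within $BT^{-4}$ of $\pi$.

Hence $P'$ has an invariant law $\pi'$, it satisfies (A1) with $\tau'=2s$, and $\|\pi'-\pi\|_{TV}=O(sT^{-4})$. Since $\pi V\le B/(1-\lambda)$, the original chain started from $\pi$ leaves $\{V\le\Lambda\}$ by time $t_0$ with probability $O(t_0T^{-4})$. This gives property 2.

**Construction for Proposition 4.2.** Let $\Phi_i$ be the update map. Co-coercivity of $\nabla F_i$ and $\eta\le1/L$ give

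$$|\Phi_i(x)-\Phi_i(y)|^2\le|x-y|^2-\eta\langle\nabla F_i(x)-\nabla F_i(y),x-y\rangle .$$

The same bound holds before projection. So each update is non-expansive, and a uniformly chosen update contracts the mean square distance by the factor $1-\eta\mu$. In particular, $\pi$ exists and $|P^tf-\pi f|\le\mathrm{diam}(\Theta)(1-\eta\mu)^{t/2}$.

Define $Q_i'$ by adding $\mathcal N(0,\epsilon^2I)$ noise before the projection, with $\epsilon=T^{-4}$. Two WR copies with the same indices and noise have expected distance at most $\epsilon/4$ after $O(\log T)$ steps. Two Gaussians with covariance $\epsilon^2I$ and means at distance $u$ are within $u/\epsilon$ in total variation. One more step therefore gives (A1) with $\tau'=O(\log T)$.

Along any common index sequence, the $L^2$ distance between $X_t$ and $X_t'$ grows by at most $\epsilon\sqrt d$ per step. This gives property 1. With independent indices, contraction keeps this distance $O(\epsilon)$ for all time, so $\pi$ and $\pi'$ have a coupling at mean distance $O(\epsilon)$. This gives property 2. ∎

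### F.2 Proof of Proposition 4.3

Let $Q_i(x,\cdot)$ be the law of $\Phi(x,U)$ for $U$ uniform on cell $i$. Then $P$ is the original kernel for every $n$, and the shuffled sampler is one epoch of RR.

The influence $g(i)=\pi Q_ih$ is the average of $G$ over cell $i$. As the diameters vanish, the cell averages converge to $G$ in $L^2$. This is clear for continuous functions and extends by density, since averaging is an $L^2$ contraction. Hence $\Gamma\to\int G^2$, and (5) with $c=\pi f$ gives the result. ∎
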